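# Stochastic Online Feedback Optimization with Weakly Responsive Agents: The Sharp Tracking Exponent under Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking bounds for online feedback optimization (OFO) with non-compliant agents degenerate when some agents barely respond to their setpoints. For the stochastic OFO algorithm of Lauand and Bernstein, we determine the best bound that is uniform in the responsiveness and number of the agents. Error is measured in the inputs actually implemented.

Suppose that compliance is i.i.d. and diagonal, the constraints are bounded boxes, and the time-varying costs are smooth and strongly convex with condition number at most $\kappa>1$. Under fourth-moment bounds, the worst-case steady-state mean-square error has exact order
$$
\min\{1,\ \alpha+\eta+\varepsilon+\gamma/\alpha\}^{\theta},\qquad \theta=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.
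$$
Here $\alpha,\eta,\varepsilon$ are the (small) step-size, regularization weight and measurement error, and $\gamma$ is the drift of the optimizer. The exponent is less than one and vanishes as $\kappa\to\infty$. With exact measurements, a low-pass filter yields an estimate with a strictly better power of $\gamma$. If time-varying constraints couple the agents, no vanishing bound exists.

## 1 Introduction

This paper asks how much of the tracking theory for stochastic OFO survives when no minimum level of compliance is assumed.

We work in the model of Lauand and Bernstein [1]. A controller issues a setpoint $u_n\in\mathbb R^d$. The input implemented by the agents and the resulting output are
$$
x_n=A_{n+1}u_n+b_{n+1},\qquad y_n=Cx_n+Dr_n,
$$
where $\{(A_n,b_n)\}$ is i.i.d. and $\{r_n\}$ is a disturbance. Given input and output costs, set
$$
G^{(n)}(x):=g_x^{(n)}(x)+g_y^{(n)}(Cx+Dr_n),\qquad F^{(n)}(u):=\mathsf E[G^{(n)}(A_{n+1}u+b_{n+1})].
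$$
The target $u_n^*$ is a minimizer of $F^{(n)}$ over a convex set $\mathcal U^{(n)}$. It moves by at most $\gamma$ per step.

The algorithm of [1] uses measurements $\hat x_n,\hat y_n$ and an estimate $A^\circ_{n+1}$ of $A_{n+1}$, all of accuracy $\varepsilon$:
$$
\begin{aligned}
u_{n+1}&=\mathsf{Proj}_{\mathcal U^{(n)}}\{u_n-\alpha\nabla\widehat\Gamma^{(n)}\},\\
\nabla\widehat\Gamma^{(n)}&={A^{\circ}_{n+1}}^{\!\top}\big[C^\top\nabla g_y^{(n)}(\hat y_n)+\nabla g_x^{(n)}(\hat x_n)\big]+\eta u_n .
\end{aligned}\tag{1}
$$

For $\eta=\varepsilon=0$, [1] bounds the steady-state mean-square error (MSE) by $O(\alpha+\gamma^2/\alpha^2)$, which is $O(\gamma^{2/3})$ after tuning. This relies on its Assumption (A5): $\bar A:=\mathsf E[A_1]$ and $C\bar A$ have full column rank. The constants diverge as $\bar A$ approaches singularity, so a single nearly unresponsive agent makes the bound vacuous. The authors of [1] expect (A5) to fail in several applications, and propose taking $\eta>0$ there.

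The setpoint error cannot be controlled uniformly in this regime, since the setpoint of an unresponsive agent has no effect on the plant. We therefore measure the error seen by the plant. With $x_n^*:=A_{n+1}u_n^*+b_{n+1}$, it is
$$
\mathsf E\|x_n-x_n^*\|^2=\mathsf E\big[(u_n-u_n^*)^\top\Sigma\,(u_n-u_n^*)\big],\qquad \Sigma:=\mathsf E[A_1^\top A_1].
$$

**Contributions:** Let $\delta:=\alpha+\eta+\varepsilon+\gamma/\alpha$. A standard regret argument bounds the *time average* of this error by $O(\delta)$. We show that its limit superior can be polynomially larger, and we find the exact power.

Consider diagonal compliance, box constraints, and costs $G^{(n)}$ with condition number at most $\kappa>1$. Under the normalization and bounds of Section 2.1,
$$
\sup_{\text{instances}}\ \limsup_{N\to\infty}\mathsf E\|x_N-x_N^*\|^2\ \asymp\ \min\{1,\delta\}^{\theta},\qquad 
\theta=1-\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2. \tag{2}
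$$
The supremum includes the number of agents. There are no logarithmic factors, and each of the four terms in $\delta$ is needed.

For $\varepsilon=0$, the best worst-case tuning of (1) thus gives order $\gamma^{\theta/2}$, with or without regularization. A moving average of the iterates has error $O(\gamma^{1/(3-\theta)})$, which is strictly better. In this regime, that answers the question in [1] of whether low-pass filtering can improve the MSE. The lower bound concerns the recursion (1), not arbitrary controllers.

**Relevant Literature:**

*Online feedback optimization and tracking.* The deterministic theory is developed in [2]. The recent paper [3] extends [1] to expectation constraints and decision-dependent distributions, with constants that diverge as the regularization vanishes. The tracking bounds in [4, 5] also require strong convexity in the decision variable. Dynamic regret bounds [6, 7] do not, but they control only time averages.

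*Last-iterate analysis.* For a fixed convex objective and standard step-sizes, the last iterate of stochastic gradient descent loses a logarithmic factor relative to averaging [8, 9]. Our upper bound adapts the moving comparator of Zamani and Glineur [10]. Attia et al. [11] use that technique with polynomial weights for a fixed smooth objective. Their exponent tends to one with vanishing step-size, whereas the loss in (2) persists. Our comparator must also follow the drift and the changing constraints, and its weights are matched to the two-sided curvature bound.

*Evolution equations with rough coefficients.* Our lower bound is inspired by counterexamples to maximal regularity [12, 13, 14]. From them we borrow the strategy of choosing a solution first, self-similar as in [13, 14], and then finding coefficients that produce it. We are not aware of an earlier result giving the exponent in (2).

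**Organization:** Section 2 states the assumptions and results. Section 3 explains the extremal example and the application to power networks, and Section 4 lists open questions. Proofs are in the Appendix.

## 2 Main Results

### 2.1 Preliminaries

**Notation:** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $Q\succeq0$, write $\langle u,v\rangle_Q=u^\top Qv$ and $\|u\|_Q^2=u^\top Qu$. Let $\tilde u_n:=u_n-u_n^*$, and let $\mathcal F_n$ be the history up to the choice of $u_n$. Costs, constraint sets, disturbances and optimizers are deterministic sequences.

Fix $\kappa>1$ and $B\ge3$, and put
$$
k:=\frac{\kappa-1}{\kappa+1},\qquad c:=\sqrt{1-k^2},\qquad\text{so that}\quad\theta=\frac{2c}{1+c}\in(0,1).
$$
The letter $K$ denotes positive constants depending only on $(\kappa,B)$, and $\asymp$ denotes equality up to such constants. Throughout,
$$
0<\alpha\le\tfrac18,\qquad 0\le\eta,\varepsilon\le\tfrac18,\qquad\gamma\ge0 .
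$$

**Assumptions:**

**(A1)** The costs $g_x^{(n)},g_y^{(n)}$ are convex and differentiable. Their gradients are $B$-Lipschitz and have norm at most $B$ at the origin. Each $G^{(n)}$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu=1-k$ and $L\le1+k$.

**(A2)** Each $\mathcal U^{(n)}$ is convex and compact. These sets and $u_0$ lie in the ball of radius $B$ about the origin, and $\|u_{n+1}^*-u_n^*\|\le\gamma$.

**(A3)** The pair $(A_{n+1},b_{n+1})$ has a fixed law and is independent of $\mathcal F_n$. Moreover, $\mathsf E\|A_1\|^4,\ \mathsf E\|b_1\|^4\le B^4$ and $\|C\|,\|Dr_n\|\le B$.

**(A4)** Given $\mathcal F_n$, each of $\|\hat x_n-x_n\|$, $\|\hat y_n-y_n\|$ and $\|A^\circ_{n+1}-A_{n+1}\|$ has fourth moment at most $\varepsilon^4$.

**(A5′)** *Local constraints.* The coordinates are split into fixed blocks, one per agent, and each $\mathcal U^{(n)}$ is a product over these blocks. There are a block-diagonal matrix $\Lambda=\operatorname{diag}(\lambda_iI)\succeq0$ and a number $\chi\ge1$ such that
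$$
\Lambda\preceq\Sigma\preceq\chi\Lambda,\qquad \chi L\le1+k .
$$

Assumptions (A1)–(A4) are quantitative versions of those in [1]. The choice $\mu=1-k$ only fixes the units of cost, and $\kappa$ is then an upper bound on $\chi L/\mu$.

Assumption (A5′) replaces (A5) and places no positive lower bound on the $\lambda_i$. For diagonal compliance and box constraints, it holds with $\Lambda=\Sigma$ and $\chi=1$. The constraints may be active and may vary with time.

### 2.2 Tracking without a Rank Condition

We begin with a finite-time bound.

**Theorem 2.1.** *Under (A1)–(A4) and (A5′), the recursion (1) satisfies, for all $N\ge1$,*
$$
\mathsf E\|x_N-x_N^*\|^2\le K\Big(\delta+\frac1{\alpha N}\Big)^{\theta}.
$$

Its steady-state part cannot be improved, even on instances satisfying (A5).

**Theorem 2.2.** *For every $(\alpha,\eta,\varepsilon,\gamma)$ in the stated range, there is an instance satisfying (A1)–(A4), (A5′) and (A5) for which*
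$$
\limsup_{N\to\infty}\mathsf E\|x_N-x_N^*\|^2\ge K^{-1}\min\{1,\delta\}^\theta .
$$
*It has quadratic costs, a fixed box constraint, $C=I$, $\|b_n\|\le1$, and diagonal $A_n$ with diagonal entries in $(0,1]$. If $\delta\le1$ and $\max\{\eta,\varepsilon,\gamma/\alpha\}\ge\alpha$, it can be taken deterministic, with $O(1+\log^2(1/\delta))$ agents.*

For feasible $u$ we have $F^{(n)}(u)-F^{(n)}(u_n^*)\ge\frac\mu2\|u-u_n^*\|_\Sigma^2$. The same lower bound therefore applies to the expected excess cost.

Let $\mathcal E(\alpha,\eta,\varepsilon,\gamma)$ be the supremum of $\limsup_N\mathsf E\|x_N-x_N^*\|^2$ over all instances, of any dimension, that satisfy (A1)–(A4) and (A5′).

**Corollary 2.3.** *We have $\mathcal E\asymp\min\{1,\delta\}^\theta$. For $0<\gamma\le1/64$,*
$$
\inf_{\alpha,\eta}\ \mathcal E(\alpha,\eta,\varepsilon,\gamma)\asymp(\sqrt\gamma+\varepsilon)^\theta,
$$
*and this order is attained by $\alpha=\sqrt\gamma$, $\eta=0$.*

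The large errors occur in bursts, which suggests filtering. Define $\bar u_N:=\frac1M\sum_{n=N-M}^{N-1}u_n$.

**Proposition 2.4.** *Suppose that (A1)–(A4) hold.*

*(i) For all $N\ge1$, $\ \frac1N\sum_{n<N}\mathsf E\|x_n-x_n^*\|^2\le K(\delta+1/(\alpha N))$.*

*(ii) If also (A5′) holds, $\delta\le1$ and $1\le M\le1/(\alpha\delta)$, then*
$$
\limsup_{N\to\infty}\mathsf E\|\bar u_N-u_N^*\|_\Sigma^2\le K\big[\delta^\theta(\alpha M)^{\theta-1}+\gamma^2M^2\big].
$$
*For $\eta=\varepsilon=0$, $\alpha=\sqrt\gamma$ and $M=\lfloor\frac12\gamma^{-1+1/(6-2\theta)}\rfloor$, this is at most $K\gamma^{1/(3-\theta)}$.*

Note that $1/(3-\theta)>\max\{\theta/2,1/3\}$ for every $\theta\in(0,1)$. Here $\bar u_N$ is an estimate computed outside the feedback loop. The plant is still driven by $u_n$.

**Role of regularization:** The bound in [1, Cor. 2.4] concerns the distance to the regularized optimizer $u_n^{r*}$, which satisfies $\|u_n^{r*}-u_n^*\|_\Sigma^2\le\eta B^2/\mu$. Its drift parameter must be read as a bound on the increments of $u_n^{r*}$. If the increments of $u_n^*$ sufficed, then taking $\gamma=\varepsilon=0$ and $\alpha\downarrow0$ would give error $O(\eta)$, contradicting Theorem 2.2.

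**Importance of (A5′):** Some restriction on the constraints is necessary.

**Proposition 2.5.** *For every $\alpha,\eta$ and every $\gamma>0$, there is a deterministic two-agent instance, with exact measurements and time-varying coupled constraints, that satisfies (A1)–(A4) and*
$$
\limsup_{N\to\infty}\|x_N-x_N^*\|^2\ge\tfrac14 .
$$

## 3 Examples

### 3.1 A Cascade of Agents

Here is an informal description of the instance in Theorem 2.2. One agent implements a fraction of about $\sqrt\delta$ of its setpoint. Its restoring force is weak, so any of the four perturbations can sustain a setpoint error of order one. The plant sees a squared error of only order $\delta$.

The other agents have squared compliance levels spaced geometrically between about $\delta$ and $1$. As the Hessian of the cost rotates, error passes from the less responsive agents to the more responsive ones. The condition number limits the efficiency of this transfer, and an optimal transfer amplifies the squared error by $\delta^{\theta-1}$.

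| $\kappa$ | $\theta$ | Sharp power of $\gamma$ for tuned (1) | Power guaranteed after filtering |
|---|---|---|---|
| $4$ | $0.889$ | $0.444$ | $0.474$ |
| $9$ | $0.750$ | $0.375$ | $0.444$ |
| $100$ | $0.331$ | $0.165$ | $0.375$ |
| $10^4$ | $0.039$ | $0.020$ | $0.338$ |

The same trajectories can arise with time-invariant costs, with only the disturbance varying (Remark A.6).

### 3.2 Power Networks

In the linearized power flow model of [1], each inverter has its own convex set of active and reactive power setpoints, so the constraints are local. Suppose agent $i$ scales both setpoints by one random factor $\Phi^i$, as an intermittently connected inverter would. Then $\chi=1$, however small $\mathsf E[(\Phi^i)^2]$ is.

If only active power is scaled, as in [1], and $|\Phi^i|\le1$, one can take $\chi=\max_i1/\mathsf E[(\Phi^i)^2]$. When $\Sigma$ is well conditioned the problem is strongly convex, and faster rates than our uniform bound are available.

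## 4 Conclusions

Under local constraints, the rank condition of [1] can be removed if error is measured in the implemented input. The price is exactly the exponent $\theta$. Three questions remain open.

- What is the sharp rate for a fixed number of agents?
- What is the sharp rate for a constraint set that is coupled but time-invariant?
- What is the best exponent attainable by filtering, and can it be attained by the setpoints applied to the plant?

## References

[1] C. K. Lauand and A. Bernstein. Stochastic online feedback optimization for networks of non-compliant agents. arXiv:2508.21414, 2025.

[2] A. Bernstein, E. Dall'Anese, and A. Simonetto. Online primal-dual methods with measurement feedback for time-varying convex optimization. *IEEE Trans. Signal Process.*, 67(8):1978–1991, 2019.

[3] C. K. Lauand and E. Dall'Anese. Online feedback optimization for constrained stochastic problems with decision-dependent distributions. arXiv:2606.19284, 2026.

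[4] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. *J. Mach. Learn. Res.*, 24, 2023.

[5] L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.

[6] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[7] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. arXiv:1307.5449, 2013.

[8] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[9] N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[10] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[11] A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

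[12] S. Fackler. J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. *Ann. Inst. H. Poincaré C*, 34(3):699–709, 2017.

[13] C. Mooney. Singularities of complex-valued solutions to linear parabolic equations. *Int. Math. Res. Not.*, (6):4413–4426, 2021.

[14] S. Bechtel, C. Mooney, and M. Veraar. Counterexamples to maximal regularity for operators in divergence form. arXiv:2401.05550, 2024.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## A Technical Proofs

### Upper bounds

We first bound the gradient error, essentially as in [1].

**Lemma A.1.** *Under (A1)–(A4), we have $\|\nabla F^{(n)}(u_n^*)\|\le K$ and*
$$
\big\|\mathsf E[\nabla\widehat\Gamma^{(n)}\mid\mathcal F_n]-\nabla F^{(n)}(u_n)\big\|\le K(\varepsilon+\eta),\qquad \mathsf E[\|\nabla\widehat\Gamma^{(n)}\|^2\mid\mathcal F_n]\le K .
$$

*Proof.* Let $p=\nabla G^{(n)}(x_n)$, and let $\hat p$ be the square bracket in (1). In conditional $L_4$ norm, $p$ is bounded by $K$ and $\hat p-p$ by $K\varepsilon$. Moreover, $\nabla F^{(n)}(u_n)=\mathsf E[A_{n+1}^\top p\mid\mathcal F_n]$ and
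$$
\nabla\widehat\Gamma^{(n)}-A_{n+1}^\top p=(A^\circ_{n+1}-A_{n+1})^\top\hat p+A_{n+1}^\top(\hat p-p)+\eta u_n .
$$
Hölder's inequality gives the two displayed bounds. The same estimate of $p$, at $u_n^*$, bounds $\nabla F^{(n)}(u_n^*)$. ∎

Write $\Delta_n:=\nabla F^{(n)}(u_n)-\nabla F^{(n)}(u_n^*)$. The exponent $\theta$ enters through the next lemma.

**Lemma A.2.** *Under (A1)–(A3) and (A5′), for every $v\in\mathbb R^d$,*

*(i) $\ 2\Delta_n^\top(\tilde u_n-v)\ge(1+c)\big[\theta\langle\tilde u_n,v\rangle_\Lambda-\|v\|_\Lambda^2\big]$;*

*(ii) $\ 2\Delta_n^\top(\tilde u_n-v)\ge\mu\|\tilde u_n\|_\Lambda^2-K\|v\|_\Lambda^2$.*

*Proof.* Both $F^{(n)}-\frac\mu2\|\cdot\|_\Sigma^2$ and $\frac L2\|\cdot\|_\Sigma^2-F^{(n)}$ are convex. Also, $A_1u=0$ almost surely when $\Lambda u=0$. Hence $F^{(n)}(u)=\phi(\Lambda^{1/2}u)$ for a function $\phi$ on the range of $\Lambda$. By (A5′), $\phi$ is $(1-k)$-strongly convex with $(1+k)$-Lipschitz gradient.

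Set $z=\Lambda^{1/2}\tilde u_n$, $\zeta=\Lambda^{1/2}v$ and $p=\nabla\phi(\Lambda^{1/2}u_n)-\nabla\phi(\Lambda^{1/2}u_n^*)$. Then $\Delta_n^\top(\tilde u_n-v)=p^\top(z-\zeta)$. The standard inequality for smooth strongly convex functions [15, Thm. 2.1.12] reads
$$
\|p\|^2+(1-k)(1+k)\|z\|^2\le2p^\top z .
$$
Equivalently, $\|p+cz\|^2\le2(1+c)p^\top z$. By Young's inequality,
$$
2(p+cz)^\top\zeta\le\frac{\|p+cz\|^2}{1+c}+(1+c)\|\zeta\|^2\le2p^\top z+(1+c)\|\zeta\|^2 .
$$
This is (i), since $2c=(1+c)\theta$. Part (ii) follows from $p^\top z\ge\mu\|z\|^2$, $\|p\|\le2\|z\|$ and Young's inequality. ∎

To carry a comparator $v$ from time $n$ to time $n+1$, define
$$
\mathcal T_n(v):=\mathsf{Proj}_{\mathcal U^{(n)}}\{u_n^*+v-\alpha\nabla F^{(n)}(u_n^*)\}-u_n^* .
$$

**Lemma A.3.** *Assume (A1)–(A4), and let $v$ be $\mathcal F_n$-measurable with $\|v\|\le2B$. Then $\|\mathcal T_n(v)\|\le\|v\|$ and*
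$$
\mathsf E\|\tilde u_{n+1}-\mathcal T_n(v)\|^2\le\mathsf E\|\tilde u_n-v\|^2-2\alpha\,\mathsf E[\Delta_n^\top(\tilde u_n-v)]+K\alpha\delta .
$$
*If (A5′) holds, then also $\|\mathcal T_n(v)\|_\Lambda\le\|v\|_\Lambda$.*

*Proof.* Optimality gives $\mathcal T_n(0)=0$. The projection is non-expansive, and under (A5′) it is so in each block separately. This proves both norm bounds. Non-expansiveness also gives
$$
\|u_{n+1}-u_n^*-\mathcal T_n(v)\|\le\big\|\tilde u_n-v-\alpha[\nabla\widehat\Gamma^{(n)}-\nabla F^{(n)}(u_n^*)]\big\| .
$$
Square, condition on $\mathcal F_n$ and apply Lemma A.1. The remainder is at most $K\alpha(\alpha+\varepsilon+\eta)$. Replacing $u_{n+1}-u_n^*$ by $\tilde u_{n+1}$ changes the squared left side by at most $8B\gamma\le8B\alpha\delta$. ∎

We now split the error into a part that is small in the Euclidean norm and a part that the plant barely sees.

**Lemma A.4.** *Assume (A1)–(A4), (A5′) and $\delta\le1$. For each $N\ge1$ and real $P\ge1$, there is an $\mathcal F_N$-measurable $v$ with $\|v\|\le2B$ and*
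$$
\mathsf E\|\tilde u_N-v\|^2+\alpha P\,\mathsf E\|v\|_\Lambda^2\le K\big[P(\alpha\delta+1/N)\big]^\theta .
$$

*Proof.* Let $M=\min\{N,\lceil1/(\alpha\delta)\rceil\}$. For $N-M\le n\le N$, put $P_n=P+N-n$ and $a_n=\theta/(2P_n+\theta)$. Starting from $v_{N-M}=0$, define
$$
\bar v_n=(1-a_n)v_n+a_n\tilde u_n,\qquad v_{n+1}=\mathcal T_n(\bar v_n).
$$
These vectors are adapted and have norm at most $2B$. Taking the inner product of the first identity with $\bar v_n$ gives
$$
a_n\langle\tilde u_n,\bar v_n\rangle_\Lambda\ge\tfrac{1+a_n}2\|\bar v_n\|_\Lambda^2-\tfrac{1-a_n}2\|v_n\|_\Lambda^2 .
$$
Since $\theta(1-a_n)/(2a_n)=P_n$ and $\|v_{n+1}\|_\Lambda\le\|\bar v_n\|_\Lambda$, it follows that
$$
\theta\langle\tilde u_n,\bar v_n\rangle_\Lambda-\|\bar v_n\|_\Lambda^2\ge(P_{n+1}+\theta)\|v_{n+1}\|_\Lambda^2-P_n\|v_n\|_\Lambda^2 .\tag{3}
$$

Define
$$
V_n=\mathsf E\|\tilde u_n-v_n\|^2+\alpha(1+c)(P_n+\theta)\,\mathsf E\|v_n\|_\Lambda^2 .
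$$
Apply Lemma A.3 and Lemma A.2(i) to $\bar v_n$, and use (3). Because $\tilde u_n-\bar v_n=(1-a_n)(\tilde u_n-v_n)$ and $(1-a_n)^2\le P_n/(P_n+\theta)$, we obtain
$$
V_{n+1}\le\frac{P_n}{P_n+\theta}V_n+K\alpha\delta\le\Big(\frac{P_n}{P_n+1}\Big)^\theta V_n+K\alpha\delta .
$$
The second step is Bernoulli's inequality. Divide by $P_n^\theta=(P_{n+1}+1)^\theta$ and sum, using $V_{N-M}\le4B^2$:
$$
\frac{V_N}{(P+1)^\theta}\le\frac{4B^2}{M^\theta}+K\alpha\delta\sum_{j=1}^Mj^{-\theta}\le\frac{K(1+\alpha\delta M)}{M^\theta}.
$$
Finally, $\alpha\delta M\le2$ and $1/M\le\alpha\delta+1/N$. Take $v=v_N$. ∎

*Proof of Theorem 2.1.* The error never exceeds $4B^4$, so we may assume $\delta\le1$. Since $\Sigma\preceq B^2I$ and $\Sigma\preceq\kappa\Lambda$,
$$
\|\tilde u_N\|_\Sigma^2\le2B^2\|\tilde u_N-v\|^2+2\kappa\|v\|_\Lambda^2 .
$$
Apply Lemma A.4 with $P=1/\alpha$. ∎

*Proof of Proposition 2.4.* For (i), sum Lemma A.3 with $v=0$, using $\Delta_n^\top\tilde u_n\ge\mu\|\tilde u_n\|_\Sigma^2$.

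For (ii), take $v_{N-M}$ from Lemma A.4 at time $N-M$, with $P=M$. Continue with $v_{n+1}=\mathcal T_n(v_n)$, so that $\|v_n\|_\Lambda$ is non-increasing. Summing Lemma A.3 and using Lemma A.2(ii) gives, as $N\to\infty$,
$$
\begin{aligned}
\alpha\mu\sum_{n=N-M}^{N-1}\mathsf E\|\tilde u_n\|_\Lambda^2
&\le\mathsf E\|\tilde u_{N-M}-v_{N-M}\|^2+K\alpha M\,\mathsf E\|v_{N-M}\|_\Lambda^2+K\alpha\delta M\\
&\le K(\alpha\delta M)^\theta+o(1).
\end{aligned}
$$
The bound now follows from convexity, $\Sigma\preceq\kappa\Lambda$ and $\|u_n^*-u_N^*\|\le\gamma M$. For the stated parameters, both of its terms have order $\gamma^{1/(3-\theta)}$. ∎

### Lower bounds

The next lemma constructs the cascade of Section 3.1.

**Lemma A.5.** *Let $M$ be an integer, and suppose that $T:=\alpha M\ge1$ and $\alpha,\eta\le1/T$. There are an integer $J\le1+\log^2T$, a matrix $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_J)$ with $\lambda_i\in[1/T,1]$, and vectors $z_0=0,z_1,\dots,z_M$ and $w_0,\dots,w_{M-1}$ in $\mathbb R^J$ such that*

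*(a) $\ z_{j+1}=(1-\alpha\eta)z_j-\alpha Q(z_j-w_j)$;*

*(b) $\ \|w_j\|^2\le k^2(\|z_j\|^2+1/T)$;*

*(c) $\ \sum_i\max_j(z_j^i)^2/\lambda_i\le1$;*

*(d) $\ \|z_M\|^2+1/T\ge T^{-\theta}/K$.*

*Proof.* We will choose constants $K_0$ and then $T_0$, depending only on $\kappa$. For $T<T_0$, take $J=1$, $\lambda_1=1$ and all vectors zero.

For $T\ge T_0$, put
$$
\tau=\log T,\qquad c'=c+K_0/\tau,\qquad\vartheta=2c'/(1+c').
$$
Take $T_0$ large enough that $\tau\ge1$ and $c'\le(1+c)/2$. The constants $K$ in Steps 1–3 are uniform over $c'\in[c,(1+c)/2]$, so they do not depend on $K_0$.

*Step 1: the profile.* For $t\ge0$, define
$$
Z(t)=\big(1+(1+c')t\big)e^{-c't},\qquad W(t)=Z(t)-Z'(t)=(1+c')^2\,t\,e^{-c't}.
$$
Direct differentiation gives $W'+W-\vartheta W/t=(1-c'^2)Z$. Consequently,
$$
\frac{d}{dt}\big[t^{-\vartheta}ZW\big]=t^{-\vartheta}\big[(1-c'^2)Z^2-W^2\big].
$$
The function $t^{-\vartheta}ZW$ is non-negative and vanishes at $0$. Also, $k^2=(1-c'^2)+(c'^2-c^2)$, and $Z\ge e^{-1}$ on $[0,1]$. Hence, for $s\ge1$,
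$$
\int_0^st^{-\vartheta}(k^2Z^2-W^2)\,dt\ge(c'^2-c^2)e^{-2}\ge\frac{2cK_0}{e^2\tau}.\tag{4}
$$

*Step 2: finitely many agents.* Let $J=\lceil\tau^2\rceil$ and $h=\tau/J\le1/\tau$. For $1\le i\le J$, let $\lambda_i=e^{-ih}$ and $\omega_i=(h\lambda_i^{1-\vartheta})^{1/2}$. Summing a geometric series gives
$$
\sum_i\omega_i^2/\lambda_i\le KT^\vartheta.\tag{5}
$$
For $\phi\in\{Z^2,W^2,e^{-ct}\}$ and $s\ge1$, we claim that
$$
\Big|\sum_i\omega_i^2\phi(\lambda_is)-s^{\vartheta-1}\int_0^st^{-\vartheta}\phi(t)\,dt\Big|\le K\Big(\frac{s^{\vartheta-1}}\tau+T^{\vartheta-1}\Big).\tag{6}
$$
Indeed, $s^{1-\vartheta}$ times the sum is a Riemann sum, with mesh $h$ in the variable $\log t$, for $\int_{s/T}^st^{1-\vartheta}\phi(t)\,dt/t$. Its error is at most $h$ times the total variation of $t^{1-\vartheta}\phi(t)$ on $[0,\infty)$, and this variation is at most $K$. The omitted integral over $[0,s/T]$ is at most $K(s/T)^{1-\vartheta}$.

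*Step 3: discrete time.* Put $s_j=1+\alpha(M-j)$ and
$$
\hat z_j^i=(j/M)\,\omega_iZ(\lambda_is_j).
$$
Define $\hat w_j$ by requiring (a) for $(\hat z,\hat w)$. With $t=\lambda_is_j$ and $t'=\lambda_is_{j+1}$, this means
$$
\frac{\hat w_j^i}{\omega_i}=\frac jM\Big[Z(t)-\frac{Z(t)-Z(t')}{t-t'}\Big]+\frac{Z(t')+\eta T(j/M)Z(t)}{T\lambda_i}.
$$
The functions $Z$, $W$ and $|Z''|$ are bounded by $Ke^{-ct/2}$, and $0<t-t'\le\alpha$. So the square bracket differs from $W(t)$ by at most $K\alpha e^{-ct/2}$. The last term is at most $K/(T\lambda_i)\le K$. Squaring,
$$
(\hat w_j^i)^2\le\omega_i^2\Big\{\frac{j^2}{M^2}\big[W(t)^2+K\alpha e^{-ct}\big]+\frac K{T\lambda_i}\Big\}.
$$
Sum over $i$, and use (5), (6) and $\alpha\le1/\tau$:
$$
k^2\|\hat z_j\|^2-\|\hat w_j\|^2\ge\frac{j^2}{M^2}s_j^{\vartheta-1}\Big[\int_0^{s_j}t^{-\vartheta}(k^2Z^2-W^2)\,dt-\frac K\tau\Big]-KT^{\vartheta-1}.
$$
By (4), we can fix $K_0$ so that the square bracket is non-negative. Together with (5), this yields
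$$
\|\hat w_j\|^2\le k^2\|\hat z_j\|^2+KT^{\vartheta-1},\qquad\sum_i\max_j(\hat z_j^i)^2/\lambda_i\le KT^\vartheta .
$$
Moreover, (6) with $s=1$ gives $\|\hat z_M\|^2\ge e^{-2}/2$ once $T_0$ is large.

*Step 4: scaling.* Divide $\hat z$ and $\hat w$ by $(K_1T^\vartheta)^{1/2}$, where the constant $K_1$ is large enough for (b) and (c) to hold. Since $\vartheta\le\theta+2K_0/\tau$, we have $T^\vartheta\le e^{2K_0}T^\theta$, which gives (d). ∎

It remains to realize the cascade as a trajectory of (1), infinitely often.

*Proof of Theorem 2.2.* Replace $\gamma$ by $\min\{\gamma,\alpha/8\}$. This reduces $\min\{1,\delta\}$ by a factor of at most $8$ and ensures $\delta\le1/2$. Set
$$
M=\lfloor1/(\alpha\delta)\rfloor\ge16,\qquad T=\alpha M\in[1/(2\delta),1/\delta],\qquad\rho=1/16,
$$
and apply Lemma A.5.

*The network.* Take agents $0,\dots,J$, with $A=\operatorname{diag}(T^{-1/2},Q^{1/2})$, $b=0$, $C=I$, $D=0$ and $u_0=0$. Measurements are exact unless stated otherwise. Let
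$$
\mathcal U=[-2,2]\times\prod_{i=1}^J[-R_i,R_i],\qquad R_i=\max_j|z_j^i|/\sqrt{\lambda_i}.
$$
By (c), this box lies in the ball of radius $\sqrt5$. The optimizer is $u_n^*=(\sigma_n,0,\dots,0)$ with $\sigma_n\in[0,2]$. The costs are
$$
g_x^{(n)}=g_y^{(n)}=\tfrac12G^{(n)},\qquad G^{(n)}(x)=\tfrac12(x-Au_n^*)^\top H_n(x-Au_n^*),
$$
where $H_n$ is symmetric and $\|H_n-I\|\le k$. All assumptions hold, with $\chi=1$, provided $|\sigma_{n+1}-\sigma_n|\le\gamma$.

Let $\mathbf e_i$ denote the coordinate vectors. The recursion is
$$
u_{n+1}=\mathsf{Proj}_{\mathcal U}\{u_n-\alpha(AH_nA\tilde u_n+\eta u_n-\beta\mathbf e_0)\},\tag{7}
$$
where $\beta=0$ except in Case 2 below. Each step is non-expansive, since $0\preceq\alpha(AH_nA+\eta I)\preceq I$. When $H_n=I$, the agents decouple and agents $1,\dots,J$ contract to zero. Before projection, agent $0$ then follows the contraction
$$
q_{n+1}=\nu q_n+\sigma_n/M+\alpha\beta,\qquad\nu:=1-1/M-\alpha\eta\ge1-2/M.\tag{8}
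$$

*One burst.* Suppose that on a window $n_0\le n\le n_0+M$, a solution of (8) satisfies
$$
|q_n|\le2,\qquad|q_n-\sigma_n|\ge\rho.\tag{9}
$$
For $n=n_0+j$, define $\zeta_j=\big((q_n-\sigma_n)/\sqrt T,\ \rho z_j\big)$ and $\xi_j=(0,\rho w_j)$. By (b) and (9), $\|\xi_j\|\le k\|\zeta_j\|$. Hence there is a symmetric $S_j$ with $S_j\zeta_j=\xi_j$ and $\|S_j\|\le k$: take a multiple of a Householder reflection or of the identity.

Set $H_{n_0+j}=I-S_j$ for $0\le j<M$. By (a) and (8), the points
$$
u_{n_0+j}=(q_{n_0+j},\ \rho Q^{-1/2}z_j)\tag{10}
$$
solve (7) without the projection, and they lie in $\mathcal U$. By (d), the squared error at the end of the window is
$$
\|\zeta_M\|^2\ge\rho^2(1/T+\|z_M\|^2)\ge T^{-\theta}/K.\tag{11}
$$

*Repetition.* We repeat the same window, separated by rest periods with $H_n=I$ whose lengths tend to infinity. In Cases 1–3, the state at the start of successive windows converges to the initial point of (10). By non-expansiveness, (11) then bounds the limit superior from below. This suffices, because $T\le1/\delta$. At least one of the following four cases applies.

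*Case 1: $\eta\ge\delta/4$.* Take $\sigma_n\equiv1$ and the fixed point $q_n\equiv1/(1+\eta T)$. Since $1/8\le\eta T\le1$, condition (9) holds.

*Case 2: $\varepsilon\ge\delta/4$.* Take $\sigma_n\equiv0$. Append an agent $J+1$ with feasible set $\{0\}$, compliance $1$, offset $1$ and cost $\frac12(x^{J+1})^2$. The corresponding component of $\nabla G^{(n)}(x_n)$ always equals $1$.

The estimate $A^\circ=A-\varepsilon\,\mathbf e_{J+1}\mathbf e_0^\top$ satisfies (A4) and produces (7) with $\beta=\varepsilon$. The fixed point $q_n\equiv\varepsilon T/(1+\eta T)$ lies in $[1/16,1]$, so (9) holds.

*Case 3: $\gamma/\alpha\ge\delta/4$.* Here $1/8\le\gamma M\le1$. Hold $\sigma_n$ at zero for increasingly long periods. After each, raise it by $\gamma$ per step for $2M$ steps, then return it to zero at the same speed. The window is the second half of the ascent.

Start (8) from zero at the foot of the ascent. By induction, $0\le q_n\le\sigma_n\le2$ during the ascent, and
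$$
\sigma_{n+1}-q_{n+1}\ge(1-1/M)(\sigma_n-q_n)+\gamma .
$$
Throughout the window, this gap is at least $\gamma M(1-e^{-1})\ge\rho$. Thus (9) holds.

*Case 4: $\alpha\ge\delta/4$.* Here $1/8\le M\alpha^2\le1$. Take $\sigma_n\equiv0$, and design the window using $q_{n_0+j}=\nu^j$. This satisfies (9), since $\nu^M\ge1/16$.

Form $M$ copies of the network, add their costs, and scale each box by $\alpha/4$. The product box has squared radius at most $5M\alpha^2/16<1$. At each time, choose independently a uniform copy and a uniform sign. Agent $0$ of that copy is *kicked*: for this step, its compliance is $1$ and its offset is the chosen sign.

The resulting pairs $(A_n,b_n)$ are i.i.d. By sign symmetry the optimizer remains $0$. The kicked agent is the only one with $|x_n^i|>1/2$, so $A_{n+1}$ can be recovered exactly from $x_n$.

During rest, a kick maps the setpoint $u^0\in[-\alpha/2,\alpha/2]$ to the projection of $(1-\alpha-\alpha\eta)u^0\mp\alpha$, which is $\mp\alpha/2$. The other agents are unaffected.

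Fix a copy and a late window. Consider the event that the copy is kicked at least once in the $M$ preceding steps, and never in the $M$ steps of the window. Its probability is
$$
\big[1-(1-1/M)^M\big](1-1/M)^M\ge1/8 .
$$
On this event, agent $0$ enters the window at $a\alpha/4$ for some $a$ with $1/8\le|a|\le2$. The other agents enter at $o(1)$, uniformly, as the rest periods lengthen.

Without the projection, (7) is linear in this case. So $a\alpha/4$ times (10) is a solution, and it lies in the scaled box. The matrix $\Sigma$ is diagonal and dominates the square of the unkicked compliance matrix. By non-expansiveness and (11), each copy therefore contributes at least $\alpha^2T^{-\theta}/K-o(1)$ to $\mathsf E\|\tilde u_{n_0+M}\|_\Sigma^2$. Summing over the $M$ copies proves the bound.

Finally, if $\max\{\eta,\varepsilon,\gamma/\alpha\}\ge\alpha$, then one of Cases 1–3 applies. These cases are deterministic and use at most $J+2$ agents. ∎

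*Proof of Corollary 2.3.* Combine Theorems 2.1 and 2.2 with the trivial bound $4B^4$. For the second claim, note that $\delta\ge2\sqrt\gamma+\varepsilon$, with equality at $\alpha=\sqrt\gamma$, $\eta=0$. ∎

*Proof of Proposition 2.5.* Take $A=\operatorname{diag}(0,1)$, $b=0$, $C=I$, $D=0$ and $g_x=g_y=\frac14\|\cdot\|^2$. Let $u_0=0$ and $u_n^*=(\sigma_n,0)$. Except at isolated times, $\mathcal U^{(n)}=[-1,1]^2$. Between these times, the second coordinate $u_n^2$ decays geometrically and the first coordinate $u_n^1$ does not change sign.

Move $\sigma_n$, at speed at most $\gamma$, to an endpoint of $[-1,1]$ with $\sigma_nu_n^1\le0$. Wait until $|u_n^2|$ is as small as desired. Then impose, for one step,
$$
\mathcal U^{(n)}=\{u\in[-1,1]^2:\ u^2\ge|u^1-\sigma_n|\},
$$
on which $u_n^*$ is still optimal. The projection of $(u_n^1,0)$ onto this set has second coordinate $|u_n^1-\sigma_n|/2\ge1/2$. Repeating with waiting times that tend to infinity proves the claim. ∎

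**Remark A.6 (time-invariant costs).** Each instance in Theorem 2.2 uses finitely many quadratics $G_1,\dots,G_p$, and all its implemented inputs have norm less than $4$. The Hessian of $G_j-\frac\mu2\|\cdot\|^2$ lies between $0$ and $2I$. This function is therefore the Moreau envelope $\min_{x'}\{\phi_j(x')+2\|x-x'\|^2\}$ of a convex quadratic $\phi_j$, whose coefficients are bounded in norm by an absolute constant.

Let $\Psi$ be the same envelope of $(x,r)\mapsto\max_j\{\phi_j(x)+r^j\}$ on $\mathbb R^d\times\mathbb R^p$. It is convex with $4$-Lipschitz gradient. Take $r=R\mathbf e_j$, where $R$ is a large absolute constant, and $\|x\|\le4$. The $j$th piece attains the maximum at its own proximal point, so
$$
\Psi(x,R\mathbf e_j)=G_j(x)-\tfrac\mu2\|x\|^2+R-\tfrac18 .
$$
Thus the output $y_n=(x_n,r_n)$ and the fixed costs $g_x=\frac\mu4\|\cdot\|^2$ and $g_y=\Psi+\frac\mu4\|\cdot\|^2$ reproduce the same optimizers and trajectories. This version needs a larger $B$ and a $p$-dimensional disturbance. It has the curvature bound $L$ on the implementable inputs, but not necessarily on all of $\mathbb R^d$.
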